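\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bcc}{\textsc{Big-Cluster-Center}}

\title{MAC Advice for Two-Facility Location: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of the agents' locations can help a facility location mechanism even if a $\delta$-fraction of them are arbitrarily wrong. Barak, Gupta and Talgam-Cohen showed this for two facilities on a line, with a randomized strategyproof mechanism of approximation ratio $3.6+O(\delta)$. Their proof rests on several robustness theorems and a long case analysis.

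We give a short, self-contained proof of the same theorem, for the same mechanism with the same parameters. The case analysis is replaced by one inequality about the predictions alone. Its terms are bounded, so it survives the prediction errors. One more comparison, given in an appendix, shows that the mechanism's ratio is in fact $38/11+O(\delta)$, and that $38/11\approx3.455$ is tight.
\end{abstract}

\section{Introduction}

Mechanism design with predictions asks how much a designer gains from imperfect advice about the agents' private information~\cite{ABGOT,XL}. Facility location is its standard test case. In the version studied here, $n$ strategic agents report points on the real line, the mechanism opens two facilities, and each agent pays her distance to the nearer one. The designer wants the total cost to be small.

Barak, Gupta and Talgam-Cohen~\cite{BGT} proposed advice that is \emph{mostly approximately correct} (MAC): there is a predicted location for each agent, and a small fraction of these may be far off. Their mechanism splits the predictions into two clusters and opens one facility at the center of the bigger cluster. It then samples the other facility from the reports. The hard part of the analysis is that the predictions may split a group of agents which the optimum keeps together.

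\begin{example}[A split cluster]\label{ex:split}
Let the predictions lie at $0,2,3,4$ in proportions $2:2:1:3$. The pair $(0,4)$ is optimal for them, and $0$ is a nearest center for half of them. Now suppose that one agent really lives very far away. The optimum gives her a facility of her own and serves everyone else from a median, such as $2$. Serving them from $0$ costs about $19/11$ times as much.
\end{example}

In~\cite{BGT} this loss is bounded by $1.8+O(\delta)$ by comparing the two predicted centers with the two optimal ones. There are four cases for their relative order. The hardest case is divided again by the position of a midpoint and by which center is returned, and it tracks the agents in five intervals.

\begin{question}
Can the mechanism be analyzed without locating the predicted centers relative to the optimal ones?
\end{question}

We show that it can, and that the whole proof then takes about two pages.

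\subsection{The Model}

Predictions are $\mathrm{MAC}(\varepsilon,\delta)$ if all but at most $\delta n$ of them are within distance $\varepsilon$ of the true locations. An adversary chooses the remaining ones. As in the main theorem of~\cite{BGT}, we take $\varepsilon=0$ and assume that $\delta$ is known and below a small constant. A positive $\varepsilon$ adds $O(\varepsilon n)$ to the cost (see the end of Section~\ref{sec:main}).

\subsection{Our Results}

\begin{enumerate}
\item We reprove the main theorem of~\cite{BGT} (Theorem~12 there): \emph{their mechanism for $2$-facility location on a line is strategyproof and has expected approximation ratio at most $3.6+O(\delta)$.} See Algorithm~\ref{alg:main} and Theorem~\ref{thm:main}. The proof relies on no outside result.
\item The same approach gives the \emph{tight ratio} of this mechanism, $38/11+O(\delta)$ (Theorem~\ref{thm:tight} in Appendix~\ref{app:tight}). For small $\delta$ this is below the ratio $3.518\ldots$ of~\cite{Jia}, the best we know of without predictions. The first result does not use the appendix.
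\end{enumerate}

\subsection{Our Techniques}

We keep the outline of~\cite{BGT}, which distinguishes balanced from unbalanced optimal solutions, and simplify the tools it calls for.

\paragraph{Working on the predictions alone.}
We compare the big cluster center $h$ with a median $\mu$ \emph{of the predictions}. Since the predicted centers are optimal, it does not help to move them toward each other, or to move $h$ toward $\mu$. This bounds the excess cost of $h$ by $4/5$ of the cost of $\mu$ (Lemma~\ref{lem:big}). The true locations, the optimal solution and the errors play no part in this step.

\paragraph{Capped distances.}
That bound holds even if every distance in the cost of $\mu$ is capped at $|h-\mu|$. A wrong prediction therefore has a bounded effect on it, wherever the prediction lies. A single lemma (Lemma~\ref{lem:transfer}) carries such inequalities from the predictions to the agents. It is our only robustness tool, and we use it for the median, for balanced $2$-medians and for the big cluster center.

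\subsection{Related Work}

\paragraph{Two facilities without predictions.}
Deterministic anonymous mechanisms achieve ratio $n-2$ and no better~\cite{PT,FT}. The randomized Proportional mechanism of Lu et al.~\cite{LSWZ} has ratio $4$. Ma and Peng~\cite{MP} obtain $11/3$ by mixing it with a second mechanism, Global Pair. Independently, Jia~\cite{Jia} shows that the best such mixture has ratio $(74+4\sqrt3)/23\approx3.519$ on the line. Jia's theorem implies that \emph{some} mechanism has ratio below $3.6$, though it says nothing about the mechanism of~\cite{BGT}. That route needs an incentive proof for each of its two mechanisms, a cost bound for Global Pair that goes through triples of agents, and a sharper analysis of the mixture that is specific to the line.

\paragraph{Sources of our arguments.}
Lemma~\ref{lem:transfer} condenses the Hausdorff-distance argument of~\cite[Lemma~2 and Theorem~5]{BGT}; what we add is the capped term. The second-facility lemmas are known, and we prove them for completeness. Lemma~\ref{lem:sp} is due to~\cite{LSWZ}. The bound in Lemma~\ref{lem:second} appears in~\cite{BGT} for the line, and a version for general metrics appears in~\cite{MP}. Our proof of it adapts the pairwise symmetrization that Makarychev, Reddy and Shan~\cite{MRS} use for $k$-means++. Testing a solution against the move of one center, as in Lemma~\ref{lem:big}, is standard in local search for $k$-medians~\cite{AGKMMP}.

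\section{Preliminaries}

\subsection{Predictions and Mechanisms}

There are $n\ge2$ agents, with locations $X=\{x_1,\dots,x_n\}$ and predictions $Y=\{y_1,\dots,y_n\}$. Both are multi-sets of reals, and $y_i\ne x_i$ for at most $\delta n$ indices. We write $|Y\triangle Z|$ for the number of insertions and deletions needed to turn $Y$ into $Z$, so $|Y\triangle X|\le2\delta n$.

Let $d(x,y)=|x-y|$. For a multi-set $Z$ and a collection $F$ of centers, put
\[
d(z,F)=\min_{f\in F}d(z,f),\qquad \cost(Z,F)=\sum_{z\in Z}d(z,F).
\]
Let $\OPT$ be the least value of $\cost(X,F)$ over pairs $F$. A mechanism is \emph{strategyproof} if no agent can lower her expected cost by misreporting, whatever the predictions and the other reports are. It has \emph{ratio} at most $\alpha$ if its expected total cost under truthful reports is always at most $\alpha\cdot\OPT$.

\subsection{Location Estimators}

A \emph{median} of $Y$ is a point $t$ minimizing $\cost(Y,t)$. The medians form an interval, whose left end is the least $t$ such that $(-\infty,t]$ contains at least $n/2$ points of $Y$. A center $f\in F$ \emph{serves} $z$ if $d(z,f)=d(z,F)$; in a tie, both centers serve $z$.

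\begin{definition}[Balanced $2$-medians~\cite{BGT}]
A pair of centers, possibly equal, is \emph{$\beta$-balanced} for $Y$ if there are two disjoint parts of $Y$, each of size at least $\beta n$, one served by each center. A \emph{$\beta$-balanced $2$-median} of $Y$ is such a pair $H$ with $\cost(Y,H)$ as small as possible.\footnote{We do not assume that each center is a median of its cluster, a property used in~\cite[Appendix~C]{BGT}. It can fail when the constraint binds. If $Y$ consists of fifteen zeros and $1,10,10$, and $\beta=1/6$, then $H=(0,2)$.}
\end{definition}

The \emph{Hausdorff distance} of $F$ and $G$ is the largest of the numbers $d(f,G)$ for $f\in F$ and $d(g,F)$ for $g\in G$. By the triangle inequality, it bounds $|d(z,F)-d(z,G)|$ for every $z$.

\section{Robustness of Location Estimators}

The following lemma turns a comparison of two solutions on $Y$ into a comparison on any nearby dataset $Z$. For $\gamma=1$, hypothesis~\eqref{eq:capped} just says that $F$ is no worse than $G$ on $Y$.

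\begin{lem}[Transfer]\label{lem:transfer}
Let $F$ and $G$ have Hausdorff distance $\rho$, and let $\gamma\ge1$ and $0\le\eta<1/\gamma$. Suppose that in both $F$ and $G$ every center serves at least $N$ points of $Z$, and that $|Y\triangle Z|\le\eta N$. If
\begin{equation}\label{eq:capped}
\cost(Y,F)-\cost(Y,G)\le(\gamma-1)\sum_{y\in Y}\min\{d(y,G),\rho\},
\end{equation}
then $\cost(Z,F)\le\frac{\gamma(1+\eta)}{1-\gamma\eta}\cost(Z,G)$.
\end{lem}

\begin{proof}
Some center of one solution is at distance $\rho$ from the other solution. Every point $z$ that it serves has $\rho\le d(z,F)+d(z,G)$, so $N\rho\le\cost(Z,F)+\cost(Z,G)$.

Let $\varphi(z)=d(z,F)-d(z,G)-(\gamma-1)\min\{d(z,G),\rho\}$. Then $|\varphi|\le\gamma\rho$, and the sum of $\varphi$ over $Y$ is at most $0$ by~\eqref{eq:capped}. Hence
\[
\cost(Z,F)-\gamma\cost(Z,G)\le\sum_{z\in Z}\varphi(z)\le\eta N\cdot\gamma\rho\le\gamma\eta\bigl(\cost(Z,F)+\cost(Z,G)\bigr).
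\]
Rearranging gives the claim.
\end{proof}

\section{The Randomized Mechanism for \texorpdfstring{$2$}{2}-Facility Location on a Line}

We analyze the two components of the mechanism of~\cite{BGT} separately, and combine them in Section~\ref{sec:main}.

\subsection{The Second Facility}

\begin{alg}[Proportional second facility]\label{alg:second}
Given a first facility $h$, open the second at a random report, chosen with probability proportional to its distance from $h$. If all reports equal $h$, open it at $h$.
\end{alg}

\begin{lem}\label{lem:sp}
For every fixed $h$, Algorithm~\ref{alg:second} is strategyproof.
\end{lem}

\begin{proof}
Consider an agent at $x$. Let $a=d(x,h)$, and let $W$ be the total distance from $h$ to the other reports. If $W=0$, the truth costs her nothing, so assume $W>0$. Let $c\le a$ be her expected cost when truthful. All of it comes from draws of the other reports, so a report $z$ with $d(z,h)=a'$ costs her
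\[
\frac{c\,(W+a)+a'\min\{a,d(x,z)\}}{W+a'}.
\]
This is at least $c$ if $a'\le a$. It is also at least $c$ if $a'>a$, because then
\[
a'\min\{a,d(x,z)\}\ge a'\min\{a,a'-a\}\ge a(a'-a)\ge c\,(a'-a).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:second}
For every partition $(S,T)$ of the agents and every point $g$, the expected cost of Algorithm~\ref{alg:second} is at most $2\cost(S,h)+3\cost(T,g)$.
\end{lem}

\begin{proof}
Write $a_i=d(x_i,h)$, $b_i=d(x_i,g)$, $d_{ij}=d(x_i,x_j)$ and $A=\sum_ia_i$. We may assume $A>0$. The expected cost is $\frac1A\sum_{i,j}w_{ij}$, where $w_{ij}=a_i\min\{a_j,d_{ij}\}$. Since $w_{ij}\le a_ia_j$, the terms with an index in $S$ add up to at most $2A\cost(S,h)$.

If $a_j\le a_i$, then $w_{ij}\le(a_j+d_{ij})\min\{a_j,d_{ij}\}\le2a_jd_{ij}$ and $w_{ji}\le a_jd_{ij}$. Thus for all $i,j$,
\[
w_{ij}+w_{ji}\le3\min\{a_i,a_j\}(b_i+b_j)\le3(a_jb_i+a_ib_j).
\]
So the terms with both indices in $T$ add up to at most $3A\cost(T,g)$.
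\end{proof}

\subsection{The Big Cluster Center}

\begin{alg}[\bcc]\label{alg:big}
Given $Y$ and $\beta$, compute a $\beta$-balanced $2$-median of $Y$, and return a center of it that serves at least $n/2$ points of $Y$. Ties may be broken in any way.
\end{alg}

\begin{lem}\label{lem:big}
Let $\beta\le1/6$, and let $h$ be the output of \bcc. Then $Y$ has a median $\mu$ such that, with $r=|h-\mu|$,
\[
\underbrace{\cost(Y,h)-\cost(Y,\mu)}_{\Delta}\ \le\ \frac45\,\underbrace{\sum_{y\in Y}\min\{|y-\mu|,r\}}_{M}.
\]
\end{lem}

\begin{proof}
If $h$ is a median, take $\mu=h$. Otherwise, reflect the line if needed so that the medians lie to the right of $h$, and let $\mu$ be the leftmost one. Let $H=(h,h')$ be the computed pair, and count
\[
p=\#\{y\in Y:y\le h\}<n/2,\qquad q=\#\{y\in Y:y\ge h'\}.
\]
A point $y\le h$ contributes $-r$ to $\Delta$, and any other point at most $r$. Hence $\Delta\le(n-2p)r$.

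\emph{The position of $h'$.} Suppose $h'\le h$, and shift both centers slightly to the right. The pair stays balanced: this is clear if $h'=h$, and otherwise $h'$ keeps its points and $h$ keeps the $n-p$ points to its right. These $n-p>p$ points gain the length of the shift, and the others lose at most as much. This contradicts optimality, so $h'>h$. At least $n/2$ points are served by $h$ and so lie in $(-\infty,(h+h')/2]$, which gives $\mu\le(h+h')/2$. Thus $h'\ge\mu+r$ and $d(\mu,H)=r$.

\emph{Moving the centers together.} Move $h$ and $h'$ toward each other by the same small step. The midpoint is unchanged, so the pair stays balanced. The points strictly between the centers gain one step and the other $p+q$ lose one. By optimality $p+q\ge n/2$, so
\[
\Delta\le2qr\qquad\text{and}\qquad M\ge(p+q)r\ge nr/2.
\]
If $q\le n/6$, this gives $\Delta\le\frac23M$ and we are done.

\emph{Moving $h$ toward $\mu$.} Now let $q>n/6\ge\beta n$. Then the pair stays balanced when $h$ moves anywhere in $[h,\mu]$, since $h$ keeps its points and $h'$ keeps the $q$ points $y\ge h'$. If $h$ takes a small step, only the $p$ points $y\le h$ lose that step. The other points it serves, at least $n/2-p$ in number, gain it. So $p\ge n/4$, and $\Delta\le nr/2$.

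If $h$ moves all the way to $\mu$, a point $y$ gains $e(y)=d(y,H)-d(y,\{\mu,h'\})$, and $\sum_{y\in Y}e(y)\le0$ by optimality. We have $e(y)\ge-r$, since the center moves by $r$. We also have $e(y)\ge r-2|y-\mu|$, since $d(y,H)\ge r-|y-\mu|$. Together,
\[
e(y)+2\min\{|y-\mu|,r\}\ge r.
\]
For the $q$ points $y\ge h'$ we have $e(y)=0$, and the left side equals $2r$. Summing over $Y$,
\[
2M\ge nr+qr\ge2\Delta+\tfrac12\Delta.\qedhere
\]
\end{proof}

\subsection{The \texorpdfstring{$2$}{2}-Facility Location Mechanism}\label{sec:main}

In~\cite{BGT} the balance parameter is $(b-1)\delta$, where $b$ solves $1+8/(b-6)=1.2$. That is, $b=46$, and the mechanism reads as follows.

\begin{alg}[Predict-And-Choose-Proportionally~\cite{BGT}]\label{alg:main}
Open the first facility at the output $h$ of \bcc{} on $Y$ with $\beta=45\delta$. Open the second by running Algorithm~\ref{alg:second} on the reports.
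\end{alg}

\begin{thm}\label{thm:main}
For $0\le\delta\le1/270$, Algorithm~\ref{alg:main} is strategyproof, and its expected cost is at most $(3.6+O(\delta))\,\OPT$.
\end{thm}

\begin{proof}
The reports do not affect $h$, so Lemma~\ref{lem:sp} gives strategyproofness. Let $H=(h,h')$ be the pair computed from $Y$. Let $G=(g,g')$ be optimal for $X$, and partition the agents into $L$, served by $g$, and $R$, served by $g'$. Name them so that $|L|\ge|R|$.

\emph{Balanced case: $|R|\ge46\delta n$.} Each of $L$ and $R$ contains at least $45\delta n$ correctly predicted agents. So $G$ is $\beta$-balanced for $Y$, and $\cost(Y,H)\le\cost(Y,G)$. Likewise, each center of $H$ serves at least $44\delta n$ agents. Lemma~\ref{lem:transfer} with $Z=X$, $\gamma=1$, $N=44\delta n$ and $\eta=1/22$ gives $\cost(X,H)\le\frac{23}{21}\OPT$. Apply Lemma~\ref{lem:second} with the point $h'$, taking $S$ to be the agents served by $h$. The expected cost is at most
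\[
3\cost(X,H)\le\tfrac{23}{7}\,\OPT\le3.6\,\OPT.
\]

\emph{Unbalanced case: $|R|<46\delta n$.} Now $|L|\ge4n/5$ and $|Y\triangle L|\le48\delta n$. So Lemma~\ref{lem:transfer} applies to single centers with $Z=L$, $N=4n/5$ and $\eta=60\delta\le2/9$. Since $\beta\le1/6$, Lemma~\ref{lem:big} provides a median $\mu$ of $Y$ such that~\eqref{eq:capped} holds for $h$ against $\mu$ with $\gamma=1.8$. As $\mu$ is a median, \eqref{eq:capped} also holds for $\mu$ against $g$ with $\gamma=1$. Therefore
\[
\cost(L,h)\le\frac{1.8(1+\eta)}{1-1.8\eta}\cdot\frac{1+\eta}{1-\eta}\,\cost(L,g)=(1.8+O(\delta))\cost(L,g).
\]
By Lemma~\ref{lem:second}, the expected cost is at most $2\cost(L,h)+3\cost(R,g')\le(3.6+O(\delta))\,\OPT$.
\end{proof}

\begin{remark}
For $\mathrm{MAC}(\varepsilon,\delta)$ predictions, first move every agent who is within $\varepsilon$ of her prediction onto it. For the moved instance, the proof bounds an expression of the form $2\cost(S,h)+3\cost(T,g)$. Moving the agents back changes this expression by at most $3\varepsilon n$ and the optimum by at most $\varepsilon n$. Lemma~\ref{lem:second} then gives expected cost at most $(3.6+O(\delta))\,\OPT+O(\varepsilon n)$.
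\end{remark}

\section{Conclusion and Future Directions}

The robustness of the big cluster center comes down to one inequality about a single dataset, stated with capped distances. Lemmas~\ref{lem:transfer}--\ref{lem:second} use only the triangle inequality, so the line enters only through Lemma~\ref{lem:big}. It would be interesting to find the best analogue of that lemma in other metric spaces. On the line, Theorem~\ref{thm:tight} below shows that going under $38/11$ requires a different mechanism. We do not know whether another choice of the first facility achieves $3+O(\delta)$.

\appendix

\section{The Tight Approximation Ratio}\label{app:tight}

This appendix goes beyond the theorem of~\cite{BGT}. By also moving $h'$ toward the median, we show that the loss in Example~\ref{ex:split} is the worst possible.

\begin{lem}\label{lem:sharp}
In Lemma~\ref{lem:big} we also have $\Delta\le\frac8{11}M_2$, where $M_2=\sum_{y\in Y}\min\{|y-\mu|,2r\}$.
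\end{lem}

\begin{proof}
We continue the proof of Lemma~\ref{lem:big}. If $h$ is a median or $q\le n/6$, it gave $\Delta\le\frac23M\le\frac23M_2$. Otherwise it gave $p\ge n/4$, $\Delta\le nr/2$ and $\Delta\le2qr$. If $h'\ge\mu+2r$, then $M_2\ge pr+2qr\ge\frac32\Delta$. So assume $h'<\mu+2r$.

Let $\nu=\mu+r/2$, which lies between $h$ and $h'$. The pair $(h,\nu)$ is balanced because $p,q\ge\beta n$. Hence the gains $e'(y)=d(y,H)-d(y,\{h,\nu\})$ also sum to at most $0$ over $Y$. Writing $s=|y-\mu|$, we claim that
\begin{equation}\label{eq:sharp}
e(y)+e'(y)+2\min\{s,2r\}\ \ge\ \bigl(|y-h|-s\bigr)+\tfrac r2+\tfrac{3r}2\cdot\mathbf 1[y\le h].
\end{equation}
As $y$ moves outward from $[h,h']$, only $\min\{s,2r\}$ can change, and it does not decrease. So take $y\in[h,h']$, where $s\le2r$. Recall that $e(y)\ge r-2s$, and note that $e'(y)\ge r-s-|y-\nu|$.
\begin{itemize}
\item If $y=h$, both sides of~\eqref{eq:sharp} equal $r$.
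\item If $h<y\le\mu$, then $e'(y)\ge r/2-2s$. The left side is at least $3r/2-2s$, which is the right side.
\item If $y>\mu$, then also $e(y)\ge0$. The left side is at least $\max\{0,r-2s\}+r+s-|s-r/2|=3r/2$, which is the right side.
\end{itemize}
Summing~\eqref{eq:sharp} over $Y$ gives $2M_2\ge\Delta+\frac12nr+\frac32pr\ge\Delta+\frac78nr\ge\frac{11}4\Delta$.
\end{proof}

\begin{thm}\label{thm:tight}
For $0<\delta\le1/270$, the worst-case ratio of Algorithm~\ref{alg:main} over all $n$ is at least $38/11$ and at most $38/11+O(\delta)$.
\end{thm}

\begin{proof}
If the cap $\rho$ in~\eqref{eq:capped} is raised to $2\rho$, then $|\varphi|\le2\gamma\rho$. So the conclusion of Lemma~\ref{lem:transfer} holds with $2\eta$ in place of $\eta$, provided $2\gamma\eta<1$. By Lemma~\ref{lem:sharp}, we may use this version with $\gamma=19/11$ in the unbalanced case of Theorem~\ref{thm:main}, where $\eta\le2/9$. That case now gives $38/11+O(\delta)$, and the balanced case gave $23/7<38/11$.

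For the lower bound, take an integer $t\ge1/\delta$. Put $2t+2$ predictions at $0$, $2t$ at $2-1/t$, $t$ at $3$, and $3t+1$ at $4$. Cutting the line after the first, second or third of these sites, and serving each side from a median, costs $5t+2$, $5t-2$ or $5t+3-2/t$, respectively. So $\{0,4\}$ is the only optimal pair. It is balanced, and the mechanism chooses $h=0$.

Let one agent predicted at $4$ really be at $D\ge8$, and let the other agents, $L$, be predicted correctly. Then $\OPT\le\cost(L,2)=11t+6$, while $A:=\cost(L,0)=19t-2$. With probability $D/(A+D)$ the second facility opens at $D$, and the agents in $L$ pay $A$. Otherwise the distant agent pays at least $D-4$. The expected cost is thus at least $A(2D-4)/(A+D)$, which tends to $38t-4$ as $D\to\infty$. Letting $t\to\infty$ completes the proof.
\end{proof}

\end{document}
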